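\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Gossip Algorithm with Pure Differential Privacy up to the Sum\\ via Hidden Noise Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how fast randomized gossip can converge to the exact average under pure differential privacy ($\delta=0$) among inputs with the same sum. In our model edges are activated by Poisson clocks, nodes can read the elapsed time, and a fixed honest-but-curious coalition does not see whether two other nodes communicate. We give a linear algorithm with two registers per node that is private whenever the honest subgraph is $\lambda$-edge-connected, for a chosen parameter $\lambda$. On a graph with $m$ edges and algebraic connectivity $\alpha$ it converges exponentially, with a time constant of $2m/\alpha+O(m/\lambda)$ exchanges. The first term is that of standard gossip, and we prove that no protocol can avoid the second. In particular, on every graph, privacy against $\alpha/2$ colluding nodes costs only a constant factor in the rate. The constants we obtain are large.
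\end{abstract}

\section{Introduction}

We study the average consensus (AC) problem on a simple connected graph $\cG=(\cV,\cE)$ with $n$ nodes and $m$ edges. Node $i$ holds a sensitive number $c_i\in\R$, and all nodes want to learn $\bar c\eqdef\frac1n\sum_i c_i$ by talking to their neighbours. Standard randomized gossip \cite{boyd} repeatedly averages the two ends of a random edge. Its mean squared error after $k$ steps is at most $(1-\alpha/2m)^k$ times the initial one, where $\alpha$ is the algebraic connectivity of $\cG$.

Hanzely, Kone\v{c}n\'y, Loizou, Richt\'arik and Grishchenko \cite{hanzelylong,hanzely} proposed to protect the values $c_i$ by controlled noise insertion: a node keeps replacing the noise it added earlier by a smaller one. They proved the rate $1-\min(\alpha/2m,\gamma/m)$, where $\gamma$ sets the speed at which the noise decays. Noise that decays quickly enough is therefore free. They did not define privacy, and so the question behind their threshold was left open. \emph{How quickly can noise be withdrawn if the initial values are to stay private, and what does this cost compared with standard gossip?} We answer it for pure differential privacy.

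\subsection{Related Work on Privacy Preserving Average Consensus}

Decaying, self-cancelling noise was introduced for synchronous consensus in \cite{manitara,mo}. Exact convergence is incompatible with ordinary differential privacy \cite{nozari}, because the average is itself disclosed. The natural remedy is to compare only inputs with the same sum, as in secure computation \cite{chor,gupta} and in differential privacy on affine manifolds \cite{ren}.

Formal guarantees against curious nodes have been obtained with pairwise cancelling masks \cite{dellenbach,gupta,gopa,decor}, with self-cancelling noise \cite{inca}, and with independent noise that limits the final accuracy \cite{muffliato,koskela}. These analyses treat the communication pattern as known to the adversary, which forces a choice. One may exchange masks on a fixed graph that stays connected after any $\tau$ nodes are deleted. This takes $\Omega(n\tau)$ exchanges, a barrier familiar from \cite{chor,bno}. Alternatively one may use a sparse random graph. On the complete network, GOPA \cite{gopa} does so with $O(\log(n/\delta))$ partners per node, but obtains only $(\eps,\delta)$-privacy, because the random graph can isolate an honest node.

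We avoid this choice by keeping part of the random pattern secret. That hidden randomness can give $\delta=0$ is known for approximate summation with a trusted shuffler or aggregator \cite{ghazi,cheu}. We have no such intermediary, the graph is arbitrary, and unbounded real inputs are averaged to unlimited precision.

\subsection{Main Contributions}

All results are in the model of Section~\ref{sec:prelim}. In particular, nodes share a time origin, the coalition is fixed in advance and follows the protocol, and it does not observe exchanges between other nodes.

\paragraph{Pure privacy at the speed of gossip.}
Algorithm~\ref{alg} converges to the exact average with time constant $2m/\alpha+O(m/\lambda)$ and a prefactor polynomial in $n$. Its whole infinite execution is $\eps$-private, up to the sum, against every coalition whose removal leaves a $\lambda$-edge-connected graph (Theorem~\ref{thm:main}). Coalitions of size at most $\alpha/2$ thus cost a constant factor (Corollary~\ref{cor:free}). For bounded $\lambda$ a similar guarantee follows by masking on every edge once. The point is the factor $1/\lambda$: in a well connected graph, high accuracy is reached while most edges have never been used.

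\paragraph{A matching lower bound.}
If an honest cut has $\lambda$ edges, every private protocol has time constant at least $m/(9\lambda)$, whatever its messages and memory (Theorem~\ref{thm:lower}). This determines the optimal rate of private gossip up to an absolute constant (Corollary~\ref{cor:rate}).

\paragraph{The role of secrecy.}
On the complete graph, with fixed $\eps$, inputs in $[0,1]$ and $n/2$ colluders, Algorithm~\ref{alg} reaches inverse polynomial error in $O(n\log n)$ exchanges. If the schedule is public, $\Omega(n^2)$ are needed (Theorem~\ref{thm:public}).

\medskip
To our knowledge, Theorem~\ref{thm:main} is the first guarantee with $\delta=0$ that keeps the complexity of standard gossip on every graph. Its proof reduces privacy to a localization estimate for a random surface with a logarithmic potential. We borrow the Gaussian mixture representation of such surfaces from \cite{biskup}, and the use of the FKG inequality for the mixing measure from \cite{buchholz,sellke}. The lower bounds use the cut-and-paste identity of \cite{baryossef} and the isolated parties of \cite{bno}. All proofs are in the Appendix.

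\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Randomized Gossip Setup.}
Every edge \emph{ticks} according to an independent Poisson process of rate $1/m$. Thus $t$ is the expected number of exchanges by time $t$, and each exchange uses a uniformly random edge. The collection of all tick times is the \emph{schedule}.

In a \emph{protocol}, each node has its input, an independent random seed, and a clock showing $t$. When an edge ticks, its endpoints instantly exchange a bounded number of messages, with values in standard Borel spaces. The messages of node $i$ and its estimate $x_i(t)$ are measurable functions of its input, its seed, the time, and the times and contents of its exchanges so far. A protocol may depend on $\cG$. For lower bounds we measure accuracy by
\[
\Err(t)\eqdef\sup_{c\in[0,1]^n}\E\|x(t)-\bar c\one\|^2 .
\]

For an edge $e=(i,j)$ let $a_e$ be the vector with entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Then $\alpha$ is the second smallest eigenvalue of $\sum_{e\in\cE}a_ea_e^\top$. A graph is \emph{$\lambda$-edge-connected} if at least $\lambda$ edges cross every partition of its nodes into two nonempty sets. We write $\cG[U]$ for the subgraph induced by $U$, and $\Lap(s)$ for the law with density $e^{-|x|/s}/(2s)$ and variance $2s^2$. Logarithms are natural.

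\paragraph{Privacy up to the Sum.}
Let $S\subset\cV$ be a coalition and $U=\cV\setminus S$ the set of honest nodes. The \emph{view} of $S$ consists of its inputs and seeds, and of the times, edges and contents of all exchanges in which it ever takes part.

\begin{defn}\label{def:priv}
A protocol is \emph{$\eps$-private against $S$} if, for all $c,c'\in\R^n$ that agree on $S$ and have the same sum, and all measurable sets $B$,
\[
\Prob_c(\mathrm{view}\in B)\le e^{\eps\|c-c'\|_1/2}\;\Prob_{c'}(\mathrm{view}\in B).
\]
\end{defn}

Moving one unit from one honest node to another thus changes no probability by more than a factor $e^\eps$. Probabilities are over the seeds and the schedule, and there is no exceptional event.

\section{Private Gossip via Hidden Noise Insertion}\label{sec:alg}

Each node keeps a public estimate $x_i$ and a private reserve $z_i$. A tick either averages two estimates or moves a random amount, called a \emph{mask}, between two reserves. At regular intervals each node empties its reserve into its estimate, keeping back only a fresh and smaller noise. This last step is the telescoping noise of \cite{mo,hanzely}. The masks continue forever and shrink together with the noise.

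Given $\eps>0$ and $\lambda\ge1$, set
\begin{equation}\label{eq:param}
N=\max\{n,1000\},\qquad t_*=\frac{2m}{\alpha}+\frac{6720\,m}{\lambda},\qquad T=2t_*\log N,\qquad p=\frac{6720\,m}{\lambda t_*},\qquad \sigma_\ell=\frac{N^{-\ell}}{\eps}.
\end{equation}

\begin{algorithm}[h]
\caption{Gossip with Hidden Noise Insertion}\label{alg}
\textbf{Input:} private values $c\in\R^n$; parameters \eqref{eq:param}.\\
\textbf{Initialize:} $x=0$, $z=c$.\\
\textbf{for} epoch $\ell=1,2,\dots$, that is, for $t\in((\ell-1)T,\ell T]$, \textbf{do}
\begin{enumerate}
\item When an edge $(i,j)$ with $i<j$ ticks, node $i$ tosses a coin.
\begin{itemize}
\item With probability $1-p$ (\emph{averaging}): replace $x_i$ and $x_j$ by $(x_i+x_j)/2$.
\item With probability $p$ (\emph{masking}): node $i$ draws $\omega$ uniformly from $[-7,14]$ and $r\sim\Lap(\sigma_\ell N^{\omega})$, and sends $r$ to $j$. Set $z_i\leftarrow z_i+r$ and $z_j\leftarrow z_j-r$.
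\end{itemize}
\item At time $\ell T$, every node $i$ draws $v_i^\ell\sim\Lap(2\sigma_\ell)$ and sets $x_i\leftarrow x_i+z_i-v_i^\ell$, then $z_i\leftarrow v_i^\ell$.
\end{enumerate}
\textbf{Output} at time $t$: the estimates $x(t)$.
\end{algorithm}

\begin{thm}\label{thm:main}
For every connected graph $\cG$, every $\eps>0$ and every $\lambda\ge1$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] It is $\eps$-private against every $S$ such that $\cG[\cV\setminus S]$ is $\lambda$-edge-connected. This remains true if the view is enlarged by all averaging ticks and by the estimates of all nodes at all times.
\item[(ii)] For every $c\in\R^n$ we have $x(t)\to\bar c\one$ almost surely, and for all $t\ge T$,
\[
\E\|x(t)-\bar c\one\|^2\le e^{-t/t_*}\left(N^2\|c-\bar c\one\|+\frac{3N^{17}}{\eps}\cdot\frac tT\right)^2 .
\]
\end{enumerate}
\end{thm}

Hence the expected number of exchanges needed for mean squared error $\eta\in(0,1)$ is
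\begin{equation}\label{eq:complexity}
O\left(\Big(\frac m\alpha+\frac m\lambda\Big)\log\frac{n\,(1+\|c-\bar c\one\|+1/\eps)}{\eta}\right).
\end{equation}
The privacy level enters only through the logarithm. When $\lambda/\alpha\to\infty$, the time constant is $(1+o(1))\,2m/\alpha$.

Part (i) may look impossible at first. With positive probability an honest node exchanges no mask with any other honest node for many epochs, and its estimate then displays many correct digits of its input. However, the coalition cannot know that this has happened. Far more often a mask was exchanged, and the node displays equally precise digits of a different number. The proof shows that, \emph{whatever} the coalition observes, the conditional probability that the large masks of an epoch failed to connect the honest nodes remains small.

Over a finite group, a uniform mask between two already connected nodes has no effect, and estimates of this kind reduce to counting components of a random graph \cite{balle}. A real mask always has an effect. Spreading the masks over many scales is what lets us control it.

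\begin{cor}\label{cor:free}
With $\lambda=\max\{1,\alpha/4\}$, Algorithm~\ref{alg} is $\eps$-private against every coalition of at most $\alpha/2$ nodes, and $t_*=O(m/\alpha)$.
\end{cor}

On the complete graph $\alpha=n$, so half of the nodes may collude and $t_*=O(n)$. If the sum must be protected too, one can split a Laplace variable among the nodes as in \cite{acs}. This gives ordinary pure differential privacy.

\begin{cor}\label{cor:dp}
Let $\tau\le n-2$ and $\eps_0>0$, and suppose that deleting any $\tau$ nodes leaves a $\lambda$-edge-connected graph. Run Algorithm~\ref{alg} on the values $c_i+A_i-B_i$, where $A_i,B_i$ are independent Gamma variables with shape $1/(n-\tau)$ and scale $1/\eps_0$. For any coalition of at most $\tau$ nodes, changing one honest $c_i$ by at most $1$ changes the probability of any set of views by a factor of at most $e^{\eps_0+\eps}$. The limit of the estimates has mean $\bar c$ and variance $\frac{n}{n-\tau}\cdot\frac{2}{n^2\eps_0^2}$.
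\end{cor}

\section{Lower Bounds}\label{sec:lower}

We now show that the term $m/\lambda$ is necessary.

\begin{thm}\label{thm:lower}
Let $S\ne\emptyset$, and suppose that $\cV\setminus S$ splits into two nonempty sets joined by exactly $\lambda\ge0$ edges. Every protocol that is $\eps$-private against $S$ satisfies
\[
\Err(t)\ge\frac{e^{-4\eps}}{625\,n^2}\;e^{-9\lambda t/m}\qquad\text{for all }t\ge0 .
\]
\end{thm}

The proof uses only a bound of $\eps$ on the R\'enyi divergence of order $2$, so relaxing pure privacy to that notion does not help. Define the \emph{rate} of a protocol as $\liminf_{t\to\infty}-\frac1t\log\Err(t)$. If long messages are allowed, averaging can be replaced by flooding and the term $m/\alpha$ disappears from the rate.

\begin{cor}\label{cor:rate}
Let $1\le\tau\le n-2$, and let $\lambda_\tau$ be the least edge connectivity of $\cG[\cV\setminus S]$ over $|S|\le\tau$. Assume $\lambda_\tau\ge1$. For every $\eps>0$, the supremum of the rates of protocols that are $\eps$-private against all coalitions of at most $\tau$ nodes lies between $\lambda_\tau/(13440\,m)$ and $9\lambda_\tau/m$.
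\end{cor}

Finally, the finite-time bound \eqref{eq:complexity} cannot hold on all graphs without secrecy of the schedule.

\begin{thm}\label{thm:public}
Let $\tau\le n/2$. Suppose a protocol is $\eps$-private against all coalitions of $\tau$ nodes even when the whole schedule is added to the view. If $r\eqdef\lfloor n\tau/(n+8t)\rfloor\ge2$, then
\[
\Err(t)\ge\frac{e^{-\eps/2}\,\tau r}{8n^2}.
\]
\end{thm}

For $\tau=\lfloor n/2\rfloor$ and fixed $\eps$, error $n^{-2}$ therefore requires $t=\Omega(n^2)$.

\section{Conclusion}

Under pure privacy up to the sum, noise can be withdrawn at a rate proportional to the edge connectivity of the honest subgraph, and no faster. We have not optimized the constants, and the parameters \eqref{eq:param} are too conservative for practical use. The analysis assumes exact real arithmetic. We do not know the sharp constant in Corollary~\ref{cor:rate}, or whether the common clock can be replaced by the local counters of \cite{hanzely}.

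\appendix

\section{The Smoothing Estimate}\label{app:smooth}

Throughout this appendix $H$ is a simple $\lambda$-edge-connected graph on a set $U$ of $h$ nodes, where $\lambda\ge1$, $2\le h\le N$ and $N\ge1000$. Sums over $e$ run over the edges of $H$. Let $Z=\{z\in\R^U:\sum_iz_i=0\}$. Call a Borel function $g:\R^U\to[0,\infty)$ \emph{$K$-flat} if
\[
g(x+z)\le e^{K\|z\|_1}g(x)\qquad\text{for all }x\in\R^U,\ z\in Z .
\]
Put
\[
\beta=640/\lambda,\qquad s_-=N^{-7},\qquad s_+=N^{14}.
\]
On each edge $e$ take an independent Poisson process of \emph{scales} $s\in[s_-,s_+]$ with intensity $\beta\,ds/s$. Each point carries an independent mask $r\sim\Lap(s)$. Let $M\in Z$ be the sum of the vectors $r\,a_e$ over all masks.

\begin{prop}\label{prop:smooth}
If $g$ is bounded and $1$-flat, then $G(x)=\E\,g(x+M)$ is $\frac1{2N}$-flat.
\end{prop}

We use the FKG inequality in the following form \cite{karlin}. Let $P$ be a product probability measure on $[0,\infty)^d$. Let $\varphi>0$ be bounded and satisfy $\varphi(w\vee w')\varphi(w\wedge w')\ge\varphi(w)\varphi(w')$. Then any two coordinatewise nondecreasing functions have nonnegative covariance, when it exists, under the probability measure proportional to $\varphi\,dP$. For smooth $\varphi$ the hypothesis holds if the mixed second derivatives of $\log\varphi$ are nonnegative. The case $\varphi\equiv1$ is included.

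\subsection{An Inequality for Points on a Line}

Let $\xi\in\R^U$ have distinct coordinates. They cut the line into $h-1$ bounded intervals, called \emph{gaps}, of lengths $\gamma_1,\dots,\gamma_{h-1}$. For $e=(i,j)$ let $I_e$ be the set of gaps between $\xi_i$ and $\xi_j$. Put
\[
d_e=|\xi_i-\xi_j|=\sum_{k\in I_e}\gamma_k,\qquad R=\sum_k\gamma_k,\qquad \Phi=\sum_k\sqrt{\gamma_k}.
\]
Note that $\sqrt R\le\Phi\le\sqrt{hR}$.

\begin{lem}\label{lem:gaps}
For every $b>0$,
\[
\sum_{e:\,d_e\ge b}\ \frac1{d_e}\sum_{k\in I_e}\gamma_k^{3/2}\ \ge\ \frac{\lambda}{32}\Big(\frac\Phi2-h\sqrt b\Big).
\]
\end{lem}

\begin{proof}
Call gap $k$ \emph{bad} if it lies in an interval, made of consecutive gaps, more than half of whose length is occupied by gaps shorter than $\gamma_k/64$. Call the other gaps \emph{good}.

Fix $y>0$. The bad gaps of length at most $y$ are covered by intervals that are more than half occupied by gaps shorter than $y/64$. In a minimal subcover every gap lies in at most two intervals. Therefore
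\[
\sum_{k\text{ bad}}\gamma_k\,1\{\gamma_k\le y\}\le4\sum_k\gamma_k\,1\{64\gamma_k<y\}.
\]
Integrating against $\frac12y^{-3/2}dy$ gives $\sum_{k\text{ bad}}\sqrt{\gamma_k}\le4\Phi/8$. Hence the set $A$ of good gaps of length at least $b$ satisfies
\begin{equation}\label{eq:good}
\sum_{k\in A}\sqrt{\gamma_k}\ge\Phi/2-h\sqrt b .
\end{equation}

If $k\in A\cap I_e$, then $d_e\ge b$, and at least half of the length $d_e$ comes from gaps of length at least $\gamma_k/64$. Thus $d_e^{-1}\sum_{j\in I_e}\gamma_j^{3/2}\ge\sqrt{\gamma_k}/16$. Writing $A_y=\{k\in A:\sqrt{\gamma_k}>y\}$ and $\max\emptyset=0$, the left side of the lemma is at least
\[
\frac1{16}\sum_e\max_{k\in A\cap I_e}\sqrt{\gamma_k}=\frac1{16}\int_0^\infty\#\{e:I_e\cap A_y\ne\emptyset\}\,dy .
\]
If $A_y\neq\emptyset$, its gaps split $U$ into $|A_y|+1$ nonempty blocks, and at least $\lambda$ edges leave each block. The integrand is therefore at least $\lambda|A_y|/2$. Since $\int_0^\infty|A_y|\,dy=\sum_{k\in A}\sqrt{\gamma_k}$, the lemma follows from \eqref{eq:good}.
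\end{proof}

\subsection{A Random Surface}

A $\Lap(s)$ variable is a centred Gaussian whose variance is exponential with mean $2s^2$. Indeed, both have characteristic function $1/(1+s^2x^2)$. Represent every mask in this way. Call a mask \emph{large} if its scale is at least $N^3$, and \emph{small} otherwise. Let $w_e^+$ and $w_e^-$ be the total variances of the large and of the small masks on $e$. These variables are independent. Denote the law of $w=(w_e^\pm)_e$ by $P$, and put
\[
L_w=\sum_e(w_e^++w_e^-)\,a_ea_e^\top,\qquad \Sigma_w=N^{-2}I+L_w .
\]
Given $w$, the vector $M$ is centred Gaussian with covariance $L_w$. Let $D$ be the event that the edges with $w_e^+>0$, that is, those carrying a large mask, do not connect $U$.

Let $\mu$ be the probability measure on pairs $(w,\xi)$, with $\xi\in\R^U$, proportional to $\exp(-\frac12\xi^\top\Sigma_w\xi)\,P(dw)\,d\xi$. It has three properties.
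\begin{enumerate}
\item[(a)] Given $w$, the vector $\xi$ is centred Gaussian with covariance $\Sigma_w^{-1}\preceq N^2I$.
\item[(b)] The law of $w$ is proportional to $\varphi\,dP$, where $\varphi(w)=(\det\Sigma_w)^{-1/2}$ is bounded and nonincreasing. The second derivative of $\log\varphi$ in two coordinates belonging to edges $e$ and $f$ is $\frac12(a_e^\top\Sigma_w^{-1}a_f)^2\ge0$. So the FKG inequality applies to $w$ under $\mu$.
\item[(c)] By the exponential formula for Poisson processes, the density of $\xi$ is proportional to $\exp\big(-\|\xi\|^2/(2N^2)-\sum_e\psi(d_e)\big)$, where
\[
\psi(x)=\beta\int_{s_-}^{s_+}\Big(1-\frac1{1+s^2x^2}\Big)\frac{ds}s=\frac\beta2\log\frac{1+s_+^2x^2}{1+s_-^2x^2}.
\]
\end{enumerate}

\begin{lem}\label{lem:local}
$\E_\mu\Phi\le N^{-5}$.
\end{lem}

\begin{proof}
Put $b=1/s_+=N^{-14}$ and $\rho=1/(2s_-)=N^7/2$. The function
\[
x\psi'(x)=\beta\Big(\frac{s_+^2x^2}{1+s_+^2x^2}-\frac{s_-^2x^2}{1+s_-^2x^2}\Big)
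\]
is nonnegative, and on $[b,\rho]$ it is at least $\beta(\frac12-\frac15)=192/\lambda$.

Condition on the order of the coordinates of $\xi$, and use their mean $\bar\xi$ and the gaps as linear coordinates. We have $\|\xi\|^2=h\bar\xi^2+\frac1h\sum_{i<j}(\xi_i-\xi_j)^2$. By (c), the gaps have a density on $(0,\infty)^{h-1}$ proportional to $e^{-\Psi}$, where
\[
\Psi=\frac1{2hN^2}\sum_{i<j}(\xi_i-\xi_j)^2+\sum_e\psi(d_e).
\]
The first term increases in each gap, so $\partial_k\Psi\ge\sum_{e:\,k\in I_e}\psi'(d_e)$. The function $\gamma_k^{3/2}e^{-\Psi}$ vanishes at $\gamma_k=0$ and has Gaussian decay. Integration by parts thus gives $\frac32\E_\mu\sqrt{\gamma_k}=\E_\mu[\gamma_k^{3/2}\partial_k\Psi]$. Summing over $k$ and averaging over the order,
\[
\frac32\,\E_\mu\Phi\ \ge\ \E_\mu\sum_e\psi'(d_e)\sum_{k\in I_e}\gamma_k^{3/2}.
\]
The sum on the right is nonnegative. When $R\le\rho$, every $d_e$ is at most $\rho$, and Lemma~\ref{lem:gaps} bounds the sum below by $6(\Phi/2-h\sqrt b)$. Since $\E_\mu\Phi<\infty$, rearranging gives
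\[
\E_\mu\Phi\le4h\sqrt b+2\,\E_\mu[\Phi\,1\{R>\rho\}].
\]
When $R>\rho$ we have $\Phi\le\sqrt h\,R^2\rho^{-3/2}$. By (a), $\E_\mu R^2\le2\E_\mu\|\xi\|^2\le2hN^2$. Hence
\[
\E_\mu\Phi\le4h\sqrt b+4h^{3/2}N^2\rho^{-3/2}\le4N^{-6}+12N^{-7}\le N^{-5}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:D}
$\mu(D)\le N^{-2}$.
\end{lem}

\begin{proof}
Let $W=\sum_ew_e^-$ and $X=h(N^{-2}+2W)$. Since $W$ is nondecreasing and $\varphi$ is nonincreasing, the FKG inequality for $P$ gives
\[
\E_\mu W\le\E_PW\le\frac{h^2}2\,\beta\int_0^{N^3}2s\,ds\le320N^8 .
\]
So $\E_\mu X\le N^{10}$.

For $w\in D$ there is a partition $U=U_1\cup U_2$ into nonempty sets that no large mask crosses. Let $u\in Z$ be a unit vector that is constant on each part. Across the cut, $(u_i-u_j)^2=1/|U_1|+1/|U_2|\le2$. Thus $u^\top\Sigma_wu\le X/h$. By (a) and Cauchy--Schwarz, the conditional variance of $u^\top\xi$ is $u^\top\Sigma_w^{-1}u\ge h/X$.

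Since $u\in Z$, we have $|u^\top\xi|\le\sqrt h\,R/2$, and so $\Phi\ge\sqrt2\,h^{-1/4}|u^\top\xi|^{1/2}$. A standard Gaussian $\zeta$ has $\E|\zeta|^{1/2}>0.82>1/\sqrt2$. Therefore $\E_\mu[\Phi\mid w]\ge X^{-1/4}$ on $D$. By H\"older's inequality and Lemma~\ref{lem:local},
\[
\mu(D)\le\big(\E_\mu[1_DX^{-1/4}]\big)^{4/5}(\E_\mu X)^{1/5}\le N^{-4}\cdot N^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}

Write $G=G_0+G_1$, where $G_0(x)=\E[g(x+M)1_D]$ and $G_1(x)=\E[g(x+M)1_{D^c}]$. The function $G_0$ is $1$-flat because $g$ is.

\emph{Step 1: $G_1$ is $N^{-2}$-flat.}
Condition on the scales of all masks. On $D^c$, choose a spanning tree with one large mask on each of its edges. Any $z\in Z$ can be written as $\sum_ef_ea_e$ over the tree. Here $|f_e|\le\|z\|_1/2$, because $\pm f_e$ is the sum of $z$ over one side of $e$. Translating $x$ by $z$ is the same as translating the chosen masks by the numbers $f_e$. This changes their joint Laplace density by a factor of at most $\exp(h\|z\|_1/(2N^3))\le\exp(\|z\|_1/N^2)$.

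\emph{Step 2: $G_0\le9N^{-2}G$ everywhere.}
Let $\Gamma$ be the orthogonal projection onto $Z$ of an independent Gaussian vector with covariance $N^{-2}I$. Each $\Gamma_i$ has variance at most $N^{-2}$. By convexity,
\[
\E e^{\|\Gamma\|_1}\le\frac1h\sum_i\E e^{h|\Gamma_i|}\le\E e^{|\zeta|}<3,
\]
and by Jensen's inequality $\E e^{-\|\Gamma\|_1}>1/3$. Since $g$ is $1$-flat,
\begin{equation}\label{eq:three}
g(y)/3\le\E\,g(y+\Gamma)\le3g(y)\qquad\text{for all }y .
\end{equation}
Fix $x$. The matrix $\Sigma_w$ preserves $Z$, and $\Sigma_w\one=N^{-2}\one$. Given $w$, the vector $M+\Gamma$ is Gaussian on $Z$ with covariance $\Sigma_w|_Z$. Hence, for a constant $C$ that does not depend on $w$,
\[
\E[g(x+M+\Gamma)\mid w]=C\varphi(w)\Lambda(w),\qquad \Lambda(w)\eqdef\int_Zg(x+z)\,e^{-z^\top\Sigma_w^{-1}z/2}\,dz .
\]
The function $\Lambda$ is nondecreasing in $w$, and it is $\mu$-integrable because $g$ is bounded. The indicator $1_D$ is nonincreasing. By (b), $\E_\mu[1_D\Lambda]\le\mu(D)\,\E_\mu\Lambda$, which says that
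\[
\E[g(x+M+\Gamma)1_D]\le\mu(D)\,\E\,g(x+M+\Gamma).
\]
Now \eqref{eq:three} and Lemma~\ref{lem:D} give $G_0(x)\le9N^{-2}G(x)$.

\emph{Step 3.}
For $z\in Z$ with $\|z\|_1=d$, the two steps give
\[
G(x+z)\le e^dG_0(x)+e^{d/N^2}G_1(x)\le\big(e^{d/N^2}+9N^{-2}(e^d-1)\big)G(x).
\]
Apply this $k$ times with $z/k$ in place of $z$, and let $k\to\infty$. We find that $G$ is $10N^{-2}$-flat, and $10N^{-2}\le1/(2N)$. \qed

\section{Proofs for Section~\ref{sec:alg}}\label{app:main}

Put $v^0=c$, and let $M^\ell\in\R^n$ be the total change of the reserves caused by the masks of epoch $\ell$. At time $\ell T$ the estimates are increased by the \emph{release}
\[
Y^\ell=v^{\ell-1}+M^\ell-v^\ell .
\]
By Poisson thinning, the averaging ticks and the masking ticks on the various edges are independent Poisson processes. In particular, the releases are independent of the averaging ticks. The expected number of masks on one edge in one epoch is
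\begin{equation}\label{eq:intensity}
pT/m=13440\,\lambda^{-1}\log N=\beta\log(s_+/s_-).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $U=\cV\setminus S$ and $H=\cG[U]$. We may assume $|U|\ge2$, since otherwise $c=c'$ in Definition~\ref{def:priv}. Let $\hat M^\ell\in\R^U$ be the contribution to $M^\ell$ of the masks on edges of $H$, and put $\hat Y^\ell=v_U^{\ell-1}+\hat M^\ell-v_U^\ell$. By \eqref{eq:intensity} and the choice of $\omega$, the vector $\hat M^\ell/\sigma_\ell$ has the law of $M$ in Appendix~\ref{app:smooth}.

Let $\Xi$ consist of the seeds of $S$, all averaging ticks, and the times and values of all masks on edges outside $H$. The law of $\Xi$ does not depend on $c$, and $\Xi$ is independent of $(\hat Y^\ell)_{\ell\ge1}$. All releases, hence all estimates, and hence the enlarged view are determined by $c_S$, $\Xi$ and $(\hat Y^\ell)_{\ell\ge1}$. It therefore suffices to prove the privacy inequality for $(\hat Y^\ell)_{\ell\ge1}$. By the monotone class theorem, it suffices to do so for $(\hat Y^1,\dots,\hat Y^L)$ for each $L$.

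Fix $y^1,\dots,y^L\in\R^U$, and let $f_\ell$ be the density of $v_U^\ell$. Define $F_L\equiv1$ and, for $\ell=L,\dots,1$,
\[
F_{\ell-1}(x)=\E\big[(f_\ell F_\ell)(x+\hat M^\ell-y^\ell)\big].
\]
Then $F_{\ell-1}(x)$ is the density of $(\hat Y^\ell,\dots,\hat Y^L)$ at $(y^\ell,\dots,y^L)$ given $v_U^{\ell-1}=x$. All these functions are bounded.

We claim that $F_\ell$ is $1/(2\sigma_\ell)$-flat. This is clear for $\ell=L$. Suppose it holds for some $\ell\ge1$. The Laplace density $f_\ell$ is also $1/(2\sigma_\ell)$-flat, so $f_\ell F_\ell$ is $1/\sigma_\ell$-flat. By Proposition~\ref{prop:smooth}, rescaled by $\sigma_\ell$, the function $F_{\ell-1}$ is flat with constant $1/(2N\sigma_\ell)=1/(2\sigma_{\ell-1})$. This proves the claim.

Since $\sigma_0=1/\eps$ and $c_U-c_U'\in Z$, we obtain $F_0(c_U)\le e^{\eps\|c-c'\|_1/2}F_0(c'_U)$. Integrating over $(y^1,\dots,y^L)$ finishes the proof. \qed

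\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Averaging a vector $y$ on the edge $(i,j)$ lowers $\|\Pi y\|^2$ by $(y_i-y_j)^2/2$. Each edge averages at rate $(1-p)/m$. Under averaging alone, $\E\|\Pi y\|^2$ therefore decays exponentially at rate at least $(1-p)\alpha/(2m)=1/t_*$. Over one epoch, $\|\Pi y\|_{L^2}$ is multiplied by at most $e^{-T/(2t_*)}=1/N$.

Let $L=\lfloor t/T\rfloor\ge1$. Masks have sum zero, so the mean of $x(t)$ is $\bar c-\frac1n\sum_iv_i^L$. The vector $x(t)$ is the sum of the releases, each acted on by the averaging ticks that follow it. By independence and Minkowski's inequality,
\[
\|x(t)-\bar c\one\|_{L^2}\le\sqrt8\,\sigma_L+\sum_{\ell=1}^LN^{-(L-\ell)}\|\Pi Y^\ell\|_{L^2}.
\]
Masks are centred and have second moment at most $2\sigma_\ell^2N^{28}$. By \eqref{eq:intensity}, $4pT\le26880N^2\log N\le N^4$. Hence
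\[
\E\|M^\ell\|^2\le4pT\sigma_\ell^2N^{28}\le N^{32}\sigma_\ell^2 .
\]
Also $\|v^\ell\|_{L^2}=\sqrt{8n}\,\sigma_\ell$ for $\ell\ge1$. Thus $\|\Pi Y^\ell\|_{L^2}\le2N^{16}\sigma_\ell$ for $\ell\ge2$. For $\ell=1$ the same holds with the additional term $\|c-\bar c\one\|$. It follows that
\[
\|x(t)-\bar c\one\|_{L^2}\le N^{-L}\big(N\|c-\bar c\one\|+3LN^{16}/\eps\big).
\]
The stated bound follows from $N^{-L}\le Ne^{-t/(2t_*)}$ and $L\le t/T$. The mean squared errors at the times $\ell T$ are summable, and the error does not increase between these times. This gives almost sure convergence. \qed

\subsection{Proof of Corollary~\ref{cor:free}}

We use the argument of Fiedler \cite{fiedler}. Suppose $k$ edges cross a partition of $\cV\setminus S$ into two nonempty sets. Let $u\perp\one$ be a unit vector that vanishes on $S$ and is constant on each of the two sets. Then $\alpha\le\sum_{(i,j)\in\cE}(u_i-u_j)^2\le2k+|S|$. If $|S|\le\alpha/2$, this gives $k\ge\alpha/4$, and $k\ge1$ since $k$ is an integer. So Theorem~\ref{thm:main}(i) applies. Finally, $t_*\le26882\,m/\alpha$. \qed

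\subsection{Proof of Corollary~\ref{cor:dp}}

Enlarge the coalition to exactly $\tau$ nodes, keeping $i$ honest, and condition on its Gamma variables. Write $(A_j)_{j\in U}=A\,q$. Here $A$ is exponential with mean $1/\eps_0$ and is independent of the probability vector $q$. Let $F(y)$ be the probability of a given set of views when the perturbed inputs on $U$ equal $y$.

Suppose $c_i-c_i'=\Delta\in[0,1]$. The vector $c_U-c'_U-\Delta q$ has sum zero and $\ell_1$ norm at most $2$. By Theorem~\ref{thm:main}(i),
\[
\E F(c_U+Aq-B_U)\le e^{\eps}\,\E F(c'_U+(A+\Delta)q-B_U)\le e^{\eps+\eps_0}\,\E F(c'_U+Aq-B_U).
\]
The last step holds because the density of $A+\Delta$ is at most $e^{\eps_0}$ times that of $A$. For $\Delta<0$, decompose $B_U$ instead. The limit of the estimates is $\bar c+\frac1n\sum_j(A_j-B_j)$, which has the stated mean and variance. \qed

\section{Proofs for Section~\ref{sec:lower}}

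We need the standard product structure of transcripts \cite{baryossef}.

\begin{lem}\label{lem:product}
Fix a time $t$, a coalition $S$ with fixed inputs, and a partition of $\cV\setminus S$ into groups $U_k$. Let the input of each group range over a finite set. Condition on the event that no edge between different groups ticks by time $t$, or on one complete schedule with this property. Then the view up to time $t$ has a density of the form $\prod_kf_k(\,\cdot\,;c_{U_k})$ with respect to a measure that does not depend on $c$.
\end{lem}

\begin{proof}
First reveal the seeds of $S$ and the tick times of the edges meeting $S$. Their law does not depend on $c$. Each group now has its own independent randomness, namely its seeds and internal ticks, and exchanges finitely many messages with $S$ and none with other groups. A message sent by $S$ is determined by the earlier view. Any other message in the view is a function of the earlier view and of the input and randomness of one group.

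By induction on the messages, the randomness of the groups stays conditionally independent given the view, and the conditional law for group $k$ depends on $c$ only through $c_{U_k}$. The same is then true of the conditional law of the next message from group $k$. Take its density with respect to the average of its finitely many possible laws, and multiply over all messages.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose nodes $i$ and $j$ on opposite sides of the cut. No edge of the cut ticks by time $t$ with probability $\pi=e^{-\lambda t/m}$. Put $J=\lceil4e^\eps/\pi^2\rceil\le5e^\eps/\pi^2$. For $a,b\in\{1,\dots,J\}$, let $c^{ab}$ be the input with $c_i=a/J$, $c_j=1-b/J$ and all other entries zero. Let $P_{ab}$ be the law of the view up to time $t$, and let $Q_{ab}$ be this law conditioned on the cut being silent. Write $\mathcal B(Q,Q')=\int\sqrt{dQ\,dQ'}$. Lemma~\ref{lem:product} gives the cut-and-paste identity
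\begin{equation}\label{eq:paste}
\mathcal B(Q_{aa},Q_{bb})=\mathcal B(Q_{ab},Q_{ba}).
\end{equation}

The inputs $c^{aa}$ have the same sum and are within $\ell_1$ distance $2$ of each other. So privacy gives $\int(dP_{aa}/dP_{11})^2\,dP_{11}\le e^\eps$. Since $\pi Q_{aa}\le P_{aa}$, the densities $q_a=dQ_{aa}/dP_{11}$ satisfy $\int q_a^2\le e^\eps/\pi^2\le J/4$, with integrals taken against $P_{11}$. Hence $\int\max_aq_a\le(\sum_a\int q_a^2)^{1/2}\le J/2$. By Cauchy--Schwarz,
\[
J^2=\Big(\int\sum_aq_a\Big)^2\le\int\max_aq_a\cdot\int\Big(\sum_a\sqrt{q_a}\Big)^2\le\frac J2\sum_{a,b}\mathcal B(Q_{aa},Q_{bb}).
\]
The diagonal terms sum to $J$, so some $a\ne b$ satisfy $\mathcal B(Q_{aa},Q_{bb})\ge1/J$. By \eqref{eq:paste}, also $\mathcal B(Q_{ab},Q_{ba})\ge1/J$.

The averages $\bar c^{ab}$ and $\bar c^{ba}$ differ by at least $2/(nJ)$. Let $X$ be the estimate at time $t$ of a node in $S$. It is a function of the view, and its mean squared error under $Q_{ab}$ or $Q_{ba}$ is at most $\Err(t)/\pi$. By Cauchy--Schwarz again,
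\[
\frac2{nJ^2}\le\int\big(|X-\bar c^{ab}|+|X-\bar c^{ba}|\big)\sqrt{dQ_{ab}\,dQ_{ba}}\le2\sqrt{\Err(t)/\pi}.
\]
Therefore $\Err(t)\ge\pi/(n^2J^4)\ge\pi^9e^{-4\eps}/(625n^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

The minimum defining $\lambda=\lambda_\tau$ is attained at a nonempty $S$, because deleting a node from the larger side of a minimum cut of $\cG$ does not enlarge that cut. Theorem~\ref{thm:lower} then gives the upper bound on the rate.

For the lower bound, run Algorithm~\ref{alg} with $p=1/2$ and $T=26880\,m\lambda^{-1}\log N$, so that \eqref{eq:intensity} still holds. At an averaging tick, let the two nodes instead exchange all the labelled releases $Y_j^\ell$ that they know. The estimate of a node is $1/n$ times the sum of the releases it knows. The view is still determined by $c_S$, $\Xi$ and $(\hat Y^\ell)_\ell$, so the proof of Theorem~\ref{thm:main}(i) applies unchanged.

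The graph $\cG$ is $\lambda$-edge-connected. So the set of nodes knowing a given release grows at rate at least $\lambda/(2m)$ until it equals $\cV$. By the exponential Markov inequality, it is incomplete after time $u$ with probability at most $2^ne^{-\lambda u/(4m)}$. This event is independent of the releases, and $\lambda T/(8m)\ge\log N$. As in the proof of Theorem~\ref{thm:main}(ii), with $L=\lfloor t/T\rfloor$,
\[
\sqrt{\Err(t)}=O\Big(N^{-L}+\sum_{\ell=1}^LN^{-(L-\ell)}N^{-\ell}\Big)=O(LN^{-L}),
\]
where the constants depend only on $n$ and $\eps$. The rate is thus at least $2\log N/T=\lambda/(13440\,m)$. \qed

\subsection{Proof of Theorem~\ref{thm:public}}

Draw $c$ uniformly from $\{0,1\}^n$. The schedule is part of the view and its law does not depend on $c$. Hence the finitely many privacy inequalities between binary inputs hold conditionally on almost every schedule.

With probability at least $1/2$ there are at most $2t$ ticks by time $t$. Fix such a schedule. At least $n/2$ nodes have had at most $d=8t/n$ partners. Since $r(d+1)\le\tau\le n/2$, we can greedily choose a set $I$ of $r$ such nodes, no two of which have met. Their partners are contained in a coalition $S$ of size $\tau$ that is disjoint from $I$.

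Condition on the inputs outside $I$ and on the view of $S$ up to time $t$. By Lemma~\ref{lem:product}, the bits $(c_i)_{i\in I}$ are conditionally independent. Let $p_i$ be their conditional means. For distinct $i,j\in I$, privacy applied to $(c_i,c_j)=(1,0)$ and $(0,1)$ gives $p_j(1-p_i)\ge e^{-\eps}p_i(1-p_j)$. Hence
\[
p_i(1-p_i)+p_j(1-p_j)\ge2\sqrt{p_i(1-p_j)\,p_j(1-p_i)}\ge2e^{-\eps/2}p_i(1-p_j).
\]
The right side has expectation $e^{-\eps/2}/2$. Averaging over pairs, the expected conditional variance of $\bar c$ is at least $re^{-\eps/2}/(4n^2)$. This is a lower bound on the mean squared error of each of the $\tau$ nodes of $S$. Averaging over schedules gives the result. \qed

\end{document}
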